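# Secure Degrees of Freedom of the $K$-User Gaussian Interference Channel with Public Discussion

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study the single-antenna $K$-user Gaussian interference channel, $K\ge2$, when its terminals may also hold an unlimited interactive public discussion. For almost all channel gains, the sum secure degrees of freedom (DoF) with confidential messages equal $K/2$. This value is the same whether the receivers are trusted, eavesdrop separately, or pool their observations in coalitions of up to $K-1$. Against an external eavesdropper with $E$ antennas and known gains, colluding with any $t$ receivers, the sum secure DoF equal $\frac{K(K-t-E)}{2K-2t-E}$ whenever $t+E\le K-2$. For two users and a lone single-antenna eavesdropper they equal $4/5$. If the eavesdropper acts alone, $E<K$, and her gains are unknown and i.i.d. with bounded density and support, they equal $(K-E)/2$. The schemes align interference in the inverse of the channel. The converses hold for all interactive protocols and rest on an entropy inequality of Brascamp–Lieb type.

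## I. INTRODUCTION

Koyluoglu, El Gamal, Lai and Poor [1] showed that interference alignment [2] gives the users of an interference channel positive secure DoF. They considered confidential messages, and an external eavesdropper with and without channel state information (CSI). The optimal sum DoF were later found by Xie and Ulukus [3] and by Mukherjee, Xie and Ulukus [4]. All are below the value $K/2$ available without secrecy.

These works consider one-way codes. Since Maurer [5] and Ahlswede and Csiszár [6], it has been known that public discussion can extract more secrecy from a channel than any one-way code. To measure how much secrecy interference can supply, one must therefore allow discussion. The multiterminal theory of [7], [8] concerns one common key, whereas here $K$ independent keys compete for the same signals. An achievable region for two users with feedback is given in [9]. We are not aware of a previous solution for $K$ users, even in DoF.

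We solve this problem for the three secrecy settings of [1]. With a single-antenna eavesdropper, the sum DoF compare as follows.

| Setting | Achieved in [1] | Optimum without discussion [3], [4] | Optimum with discussion |
|---|---|---|---|
| Confidential messages | $\frac{K(K-2)}{2K-2}$ | $\frac{K(K-1)}{2K-1}$ | $\frac K2$ |
| Eavesdropper, CSI, $K\ge3$ | $\frac{K-1}2$ | $\frac{K(K-1)}{2K-1}$ | $\frac{K(K-1)}{2K-1}$ |
| Eavesdropper, CSI, $K=2$ | $\frac12$ | $\frac23$ | $\frac45$ |
| Eavesdropper, no CSI | $\frac{K-2}2$ | $\frac{K-1}2$ | $\frac{K-1}2$ |

In the last row our legitimate gains are fixed and the eavesdropper's gains fade. In [4], all gains are fixed or all fade.

Two conclusions follow. First, one round of public messages from the receivers yields keys with no secrecy penalty, even if all other receivers collude against each user. Second, no amount of interaction exceeds $K/2$, and for $K\ge3$ none improves on the one-way values against an external single-antenna eavesdropper. We also treat multi-antenna eavesdroppers who collude with receivers. One boundary case of that extension is bounded but not determined (Theorem 4).

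Our schemes use monomial alignment [2], [10] and the Diophantine theorem of [11]. Monomials in the entries of an inverse channel matrix were used for two-hop networks in [12], and alignment of downloaded data was used for storage repair in [13]. Our Fourier analysis of secrecy is related to lattice hashing [14]. The converses compare a protocol with one in which the terminals are conditionally independent, as in [7], [15]. The new step is to combine this comparison with a Brascamp–Lieb entropy inequality (see [16]) for the $K$ transmitter–receiver pairs. Without CSI, we also use a multiscale form of the aligned-images argument of [17].

## II. SYSTEM MODEL

*A. Confidential Messages with Public Discussion*

There are $K\ge2$ transmitter–receiver pairs, indexed by $\mathcal K=\{1,\dots,K\}$, and a fixed number $F\ge1$ of frequency slots. In slot $f$ at time $i\le n$, receiver $k$ observes

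$$Y_k(f,i)=\sum_{j=1}^K h_{kj}(f)X_j(f,i)+Z_k(f,i).\tag{1}$$

The noises are i.i.d. $\mathcal N(0,1)$. The real matrices $\mathbf H(f)=[h_{kj}(f)]$ are constant in time and known to everyone. "Almost all" refers to Lebesgue measure, and logarithms are binary.

A protocol has the following components.

1) Each of the $2K$ terminals has independent private randomness. The *view* $U_k$ of transmitter $k$ is its randomness. The view $V_k$ of receiver $k$ is its randomness together with its channel outputs.

2) Before each time slot and after the last, the terminals take turns sending finitely many authenticated public messages from arbitrary finite alphabets. A message may depend on everything its sender has seen so far. The full transcript is $\Pi$.

3) Each input of transmitter $k$ is a function of $U_k$ and the preceding public messages, subject to $\frac1{nF}\sum_{f,i}\mathbb E X_k(f,i)^2\le P$.

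4) Transmitter $k$ computes a key $W_k\in\{1,\dots,M_k\}$ from $(U_k,\Pi)$. Receiver $k$ computes $\hat W_k$ from $(V_k,\Pi)$.

Fix a collusion threshold $t\in\{0,\dots,K-1\}$. Rates $(R_1,\dots,R_K)$ are achievable if, for every $\epsilon>0$, some protocol has $|\frac1{nF}\log M_k-R_k|\le\epsilon$ and $\Pr\{W_k\ne\hat W_k\}\le\epsilon$ for all $k$, and

$$\sum_{k\notin\mathcal T}\log M_k-H(W_{\mathcal K\setminus\mathcal T}\mid\Pi,V_{\mathcal T})\le nF\epsilon\qquad\text{for all }\mathcal T\subset\mathcal K,\ |\mathcal T|\le t.\tag{2}$$

The case $t=1$ corresponds to the confidential messages of [1]. For $t=0$ the keys need only be hidden from the public.

The secure DoF region is the closure of the set of limits $d_k=\lim_{P\to\infty}R_k(P)/(\frac12\log P)$ of achievable rates. Let $D$ be the maximum of $\sum_kd_k$ over this region.

A confidential message is itself a key, and a key delivers a message by a one-time pad over the public channel. Thus keys and messages have the same region. As usual, only uses of (1) are counted.

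*B. An External Eavesdropper*

An eavesdropper with $E$ antennas hears $\Pi$ and observes

$$Y_e(f,i)=\mathbf B(f,i)X(f,i)+Z_e(f,i),$$

where $\mathbf B(f,i)$ is $E\times K$ and $Z_e$ is independent standard Gaussian noise. We add $(Y_e,\mathbf B)$ to the conditioning in (2), so she may collude with any $t$ receivers.

*With CSI*, $\mathbf B(f,i)=\mathbf B(f)$ is known to everyone. *Without CSI*, the matrices $\mathbf B(f,i)$ are i.i.d. with a bounded density of bounded support. They are then independent of the terminals' views and known only to the eavesdropper.

## III. THE INTERFERENCE CHANNEL WITH CONFIDENTIAL MESSAGES

Suppose that every transmitter sends Gaussian noise, and put $\mathbf G=\mathbf H^{-1}$. Up to noise of bounded variance,

$$X_k=G_{kk}Y_k+\sum_{l\ne k}G_{kl}Y_l.$$

This is an interference channel from the receivers to the transmitters. Moreover, $Y_k$ keeps a full degree of freedom of uncertainty given all the other outputs. A key extracted from $Y_k$ is therefore hidden from every coalition.

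To see how transmitter $k$ can learn such a key, imagine two slots whose matrices $\mathbf G$ agree off the diagonal and differ on it, as in ergodic alignment [18]. Each receiver announces $Y_l(1)-Y_l(2)$. Transmitter $k$ then finds $Y_k(2)$ from $X_k(1)-X_k(2)$. Each user obtains one secret symbol in two slots.

A fixed channel offers no such pairing. We use the fractional parts of many multiples of one observation instead.

Take $F=1$, and identify linear forms in $X$ with row vectors. The form of transmitter $k$ is the unit vector $e_k$, and that of receiver $k$ is the row $h_k$ of $\mathbf H$. Given an integer $Q$, a terminal with signal $\zeta$ (that is, $X_k$ or $Y_k$) and form $\ell$ can compute a *phase*

$$(\omega\zeta+Z')/Q \bmod 1,$$

where $\omega$ is a real frequency and $Z'\sim\mathcal N(0,1)$ is fresh private noise. We call $\omega\ell$ the form of this phase.

A *phase scheme* is a finite list of public phases, together with $m_k$ key phases at each receiver $k$. Its frequencies do not depend on $P$ or $Q$. Let $\mathcal E_{\mathcal T}$ be the span of $\{h_j:j\in\mathcal T\}$ and the rows of $\mathbf B$, if there is an eavesdropper.

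*Lemma 1:* Suppose that a phase scheme has the following properties for some $\tau\ge0$.

(A) The form of each key phase of receiver $k$ is a real multiple of $e_k$ plus an integer combination of forms of public phases.

(B) There is $c>0$ such that the following holds for all $|\mathcal T|\le t$ and $A\ge1$. Take any integer combination of the forms of phases held outside the coalition $\mathcal T$, with coefficients of modulus at most $A$. If some key phase has a nonzero coefficient, the combination is at distance at least $cA^{-\tau}$ from $\mathcal E_{\mathcal T}$.

Then the tuple $d_k=m_k/(\tau+1)$ is in the secure DoF region. Without CSI, it suffices that (B) hold for almost every $\mathbf B$, with $c$ depending on $\mathbf B$.

*Proof:* See Section VI.A. ∎

Taking the frequencies to be monomials in the off-diagonal entries of $\mathbf G$ gives $1/2$ DoF per user.

For the converse, each channel use creates at most $K$ DoF of dependence among the $2K$ terminals, and discussion creates none. The keys consume this dependence twice. It is needed once within the pairs, which must agree. It is needed again between the pairs, because the $K$ planes $\operatorname{span}(e_k,h_k)$ cover the signal space twice in the sense of entropy.

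*Theorem 2:* Let $K\ge2$, $F\ge1$ and $0\le t\le K-1$, with no external eavesdropper. For almost all gains,

$$D=K/2.$$

Keys with $d_k=1/2$ for every user are attainable with one round of public messages, sent by the receivers only.

Under full collusion we obtain the entire region.

*Theorem 3:* For $t=K-1$, no external eavesdropper, and almost all gains, the secure DoF region is

$$\{d\ge0:\ d_j+d_k\le1\text{ for all }j\ne k\}.$$

*Proof of Theorems 2 and 3:* See Sections VI.B and VI.D. ∎

## IV. THE INTERFERENCE CHANNEL WITH AN EXTERNAL EAVESDROPPER

In the inverse channel, the eavesdropper observes $\mathbf{BG}Y$. With CSI, we include the entries of $\mathbf{BG}$ among the alignment variables, so that the public phases partly repeat what she already knows. The converse now applies the covering inequality a second time, on the signal directions that the adversary cannot see.

*Theorem 4:* Let $E\ge1$, assume CSI, and put $s=K-t$ and $r=K-t-E$. For almost all gains, if $r\ge2$ then

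$$D=\frac{Kr}{r+s}=\frac{K(K-t-E)}{2K-2t-E}.$$

If $r\le0$, then $D=0$. If $r=1$, then $\frac K{s+1}\le D\le\frac{2K}{2s+1}$.

For $E=1$, $t=0$ and $K\ge3$, this gives $K(K-1)/(2K-1)$, which is achieved in [3] without discussion. The restriction $r\ge2$ cannot simply be dropped, as two users show.

*Proposition 5:* For $K=2$, $E=1$, $t=0$, CSI, and almost all gains, $D=4/5$.

Without CSI, the public phases cannot be aligned with the eavesdropper's observation.

*Theorem 6:* Let $t=0$ and $1\le E\le K-1$, without CSI. For almost all legitimate gains,

$$D=(K-E)/2.$$

*Proof of Theorem 4, Proposition 5 and Theorem 6:* Achievability is in Section VI.B. The converses are in Sections VI.D and VI.E. ∎

## V. CONCLUSIONS

With public discussion, a generic interference channel supplies exactly $K/2$ secure DoF, regardless of collusion among its receivers. An external single-antenna eavesdropper is more costly than any such coalition, and for $K\ge3$ discussion does not reduce that cost.

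We have not determined $D$ in Theorem 4 when $r=1$ and $K\ge3$. We have also not treated an eavesdropper with unknown gains who colludes with receivers.

## VI. APPENDIX

We write the proofs for $F=1$. For $F>1$, run the schemes separately in each slot. In the converses, replace $n$ by $nF$, let $i$ range over time–frequency pairs, and read each subspace as an $F$-tuple of subspaces, with all operations taken slot by slot.

*A. Proof of Lemma 1*

Let the inputs be i.i.d. $\mathcal N(0,P)$. Fix $\eta>0$ and put $Q=\lfloor P^{1/(2(1+\eta)(\tau+1))}\rfloor$. The public phases are announced after quantization into $Q$ equal arcs. Let $J_k$ be the vector of key phases of receiver $k$, quantized in the same way.

By (A), transmitter $k$ can estimate each of these key phases from $X_k$ and the announcements. Modulo one, its error is $1/Q$ times a variable with bounded second moment. Hence

$$H(J_k\mid X_k,\text{announcements})=O(1).\tag{3}$$

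Fix $\mathcal T$ and condition on $(Y_{\mathcal T},Y_e,\mathbf B)$. The phases held outside the coalition form a Gaussian vector reduced modulo one. Its Fourier coefficient at an integer vector $a$ has modulus

$$\exp\{-2\pi^2(\|a\|_2^2+\sigma_a^2)/Q^2\},$$

where $\sigma_a^2$ is the conditional variance of the corresponding combination of the signals $\omega\zeta$. Let $\theta_a$ be the form of this combination. Conditioning further on all channel noises gives

$$\sigma_a^2\ge P\operatorname{dist}(\theta_a,\mathcal E_{\mathcal T})^2.$$

Consider the vectors $a$ with a nonzero key coefficient. For those with $\|a\|_\infty\le Q^{1+\eta}$, property (B) gives $\sigma_a/Q\ge cQ^\eta$, and their number is polynomial in $Q$. The remaining ones contribute at most

$$\sum_{\|a\|_\infty>Q^{1+\eta}}e^{-2\pi^2\|a\|_2^2/Q^2}\longrightarrow0.$$

Thus the moduli of all these Fourier coefficients have a sum tending to zero.

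Deleting these coefficients gives the law in which the key phases are uniform and independent of the public phases. The total variation distance to that law therefore tends to zero. For random $\mathbf B$, so does its expectation, by dominated convergence.

The coalition's own phases are functions of $Y_{\mathcal T}$ and independent noise. Let $\Theta_{k,\mathcal T}$ consist of the coalition's views, $Y_e$, $\mathbf B$, the announcements, and all $J_l$ with $l\ne k$. Continuity of conditional entropy gives

$$H(J_k\mid\Theta_{k,\mathcal T})\ge m_k\log Q-o(\log Q),\qquad k\notin\mathcal T.\tag{4}$$

Now fix $P$ and repeat the experiment independently. We use standard one-way key agreement, namely Slepian–Wolf coding followed by a random hash [6], [19]. For a finite-valued $J$, it achieves every key rate below $H(J|\Theta)-H(J|\Theta_0)$, where $\Theta_0$ is the partner's observation and $\Theta$ is the adversary's. Both the public message and the key are functions of the $J$-sequence. The guarantee holds on average over the hash, so one hash serves finitely many adversaries.

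By (3) and (4), user $k$ obtains rate $m_k\log Q-o(\log Q)$. The other users' keys and reconciliation messages are functions of their $J_l$-sequences. The chain rule therefore gives (2) for the receivers' keys, and Fano's inequality transfers it to the transmitters' copies. Let $P\to\infty$ and then $\eta\to0$. ∎

*B. Achievability*

We use the following theorem of Kleinbock and Margulis [11]. Let $\varphi_1=1,\varphi_2,\dots,\varphi_m$ be real analytic functions on a connected open subset of a Euclidean space, linearly independent over $\mathbb R$. For almost every $x$ and every $\eta>0$, there is $c>0$ such that

$$\Big|\sum_ja_j\varphi_j(x)\Big|\ge c\|a\|_\infty^{-(m-1)-\eta}\qquad\text{for all }a\in\mathbb Z^m\setminus\{0\}.\tag{5}$$

**Theorems 2 and 4.** Allow $E\ge0$, and assume $r=K-t-E\ge1$. Put $\mathbf\Gamma=\mathbf{BG}$ and $g_k=G_{kk}$. The change of variables $(\mathbf H,\mathbf B)\mapsto(\mathbf G,\mathbf\Gamma)$ preserves null sets in both directions.

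Let $\xi$ list the off-diagonal entries of $\mathbf G$ and the entries of $\mathbf\Gamma$, and let $\nu$ be their number. Let $\Omega_q$ be the set of $q^\nu$ monomials in $\xi$ with all exponents less than $q$. Receiver $k$ uses the public frequencies $\Omega_{q+1}$ and the key frequencies $g_k\Omega_q$. Property (A) follows from

$$g_k\omega h_k=\omega e_k-\sum_{l\ne k}(G_{kl}\omega)h_l,\qquad\omega\in\Omega_q.$$

We verify (B) with

$$m=(q+2)^\nu,\qquad\tau=m(2+E/r)+1=m(r+s)/r+1.$$

It suffices to treat $|\mathcal T|=t$, since the same argument gives an exponent no larger for a smaller coalition.

Let $\mathcal S=\mathcal K\setminus\mathcal T$. The combinations in (B) are

$$\sum_{l\in\mathcal S}\theta_lh_l,\qquad\theta_l=u_l+g_lv_l,\qquad v\ne0,$$

where $u_l$ and $v_l$ are integer combinations of $\Omega_{q+1}$ and $\Omega_q$, respectively, with coefficients bounded by $A$. Their distance from $\mathcal E_{\mathcal T}$ is comparable to the distance of $\theta$ from the row space of $\mathbf\Gamma_{\mathcal S}$, the submatrix with columns in $\mathcal S$.

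Fix $\xi$ such that (5) holds for $\Omega_{q+2}$ and all $E\times E$ minors of $\mathbf\Gamma$ are nonzero. There are $O(A^m)$ possible values of $v_l$, and they are separated by at least $c'A^{-m}$. Therefore

$$\sum_{v_l\ne0}|v_l|^{-1}=O(A^m\log 2A).\tag{6}$$

For each $r$-subset $\mathcal I\subset\mathcal S$, Cramer's rule gives an $r\times s$ matrix $\mathbf C$ that annihilates the row space of $\mathbf\Gamma_{\mathcal S}$. On the columns $\mathcal I$ it equals $\Delta$ times the identity, where $\Delta=\det\mathbf\Gamma_{\mathcal S\setminus\mathcal I}$ (and $\Delta=1$ if $E=0$). Its other entries are minors of $\mathbf\Gamma$, up to sign. Minors have degree at most one in each variable. Each entry of $\mathbf Cu$ is thus an integer combination of $\Omega_{q+2}$ with coefficients $O(A)$, and takes $O(A^m)$ values.

Let $g$ range over a bounded box, and put $\delta=A^{-\tau}$. We bound the measure of those $g$ for which some admissible $\theta$ lies within $\delta$ of the row space. Such a $\theta$ satisfies $\|\mathbf C\theta\|=O(\delta)$.

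If $v$ has at least $r$ nonzero entries, choose $\mathcal I$ inside its support. With the coordinates outside $\mathcal I$ fixed, each $g_l$, $l\in\mathcal I$, is confined to an interval of length $O(\delta/|v_l|)$. These intervals depend on $u$ only through $\mathbf Cu$. Summing over $\mathbf Cu$ and $v$ by (6) gives measure

$$O\big(\delta^rA^{m(r+s)}\log^s2A\big)=O(A^{-r}\log^s2A).$$

Otherwise, choose $\mathcal I$ containing the support of $v$, and take $l$ with $v_l\ne0$. Then $(\mathbf C\theta)_l=\Delta g_lv_l+(\mathbf Cu)_l$. Summing over $v_l$ and $(\mathbf Cu)_l$ gives measure

$$O(\delta A^{2m}\log2A)=O(A^{-1}\log2A).$$

Both bounds are summable over $A=2^j$. The Borel–Cantelli lemma and Fubini's theorem give (B) for almost all gains. Lemma 1 yields $d_k=q^\nu/(\tau+1)$, which tends to $r/(r+s)$ as $q\to\infty$. For $E=0$ this is $1/2$.

**Theorem 3.** To obtain $d_k=1$ for one user, let each receiver $l\ne k$ use the single public frequency $G_{kl}$, and let receiver $k$ use the key frequency $g_k$. Property (A) is immediate. Property (B) holds with $\tau=0$, because $h_k$ is outside the span of the other rows of $\mathbf H$.

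If a point of the stated region has $d_k>1/2$, its other coordinates are at most $1-d_k$. It is then dominated by a time-sharing of this scheme with $(\frac12,\dots,\frac12)$. All other points are dominated by $(\frac12,\dots,\frac12)$ itself.

**Proposition 5.** Let $z$ span $\ker\mathbf B$. Scale the forms of the four terminals so that each takes the value one at $z$. They then lie on an affine line. Choose a coordinate on this line so that transmitter 1, receiver 1, receiver 2 and transmitter 2 have forms $\ell_0,\ell_1,\ell_x,\ell_y$, respectively. Explicitly,

$$y=\frac{h_1z}{h_{12}z_2},\qquad x=y\,\frac{h_{22}z_2}{h_2z}.$$

This map from the gains to $(x,y)$ has rank two almost everywhere, so preimages of null sets are null.

Each terminal announces one phase with its scaled form. The key forms are

$$x\ell_1,\ \ y\ell_1\quad\text{for user 1},\qquad\frac y{y-x}\ell_x,\ \ \frac{y-1}{y-x}\ell_x\quad\text{for user 2}.$$

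Modulo the respective transmitter's form, these equal $\ell_x,\ell_y,\ell_0,\ell_1$. This proves (A).

The distance of a form from the row space of $\mathbf B$ is proportional to the modulus of its value at $z$. For the combinations in (B), this value is a nontrivial integer combination of

$$1,\quad x,\quad y,\quad\frac y{y-x},\quad\frac{y-1}{y-x}.$$

These functions are linearly independent, as multiplication by $y-x$ shows. By (5), property (B) holds for every $\tau>4$. Hence $d_1=d_2=2/5$ is achievable.

**Theorem 6.** Use the first scheme, with $\xi$ listing only the off-diagonal entries of $\mathbf G$. Put $r=K-E$ and $\tau=2mK/r+1$.

Apply (5) to the monomials $\Omega_{q+1}\cup g_l\Omega_q$. The $O(A^{2m})$ values of each $\theta_l$ are separated by at least $\sigma=c'A^{-2m}$, and $v\ne0$ implies $\theta\ne0$. Since $r<K$,

$$\sum_{\theta\ne0}\|\theta\|^{-r}\le\prod_{l=1}^K\sum_{\theta_l}\max(|\theta_l|,\sigma)^{-r/K}=O(A^{2mK}).$$

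A uniformly random $E$-dimensional subspace passes within $\delta$ of $\theta$ with probability $O((\delta/\|\theta\|)^r)$. For $\delta=A^{-\tau}$, the union bound is $O(A^{-r})$. Borel–Cantelli gives (B) for almost every row space of $\mathbf{BG}$, and hence for almost every $\mathbf B$. Letting $q\to\infty$ gives $d_k=r/(2K)$. ∎

*C. Two Lemmas for the Converses*

Fix achievable rates at a large power $P$, and put $\gamma=\frac12\log P$. Take $\epsilon$ so small that the slack in (2) and the Fano bounds on $H(W_k|\hat W_k)$ are at most $2n$. All constants in $O(\cdot)$ below are independent of $P$ and of the protocol. Write

$$\mathsf R=\sum_k\log M_k,\qquad\bar X=(\lfloor X_k(i)\rfloor)_{k,i},$$

and let $\bar X_k$ be the part of $\bar X$ belonging to transmitter $k$.

The total correlation of several variables is the relative entropy between their joint law and the product of their marginals. Let $\Phi(\Theta)$ be the conditional total correlation of the $2K$ views given $\Theta$. For $\lambda\in\{0,1,\dots\}^n$, put

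$$|\lambda|=\sum_i\lambda_i,\qquad C_\lambda=(\lfloor X_k(i)/2^{\lambda_i}\rfloor)_{k,i}.$$

*Lemma 7:*

(a) $\Phi(\Pi)\le Kn\gamma+O(n)$.

(b) If $\Lambda\in\{0,1,\dots\}^n$ is any function of the views with $\mathbb E|\Lambda|<\infty$, then
$$\Phi(\Pi,\Lambda,C_\Lambda)\le K\,\mathbb E|\Lambda|+H(\Lambda)+O(n).$$

(c) $H(W_k\mid\Pi,\bar X_k)=O(n)$.

*Proof:* Let $\mathbb P$ be the true law. Suppose that under another law $\mathbb Q$ the views are independent given $\Theta$. Among product laws, the product of the marginals minimizes relative entropy, so $\Phi(\Theta)\le D_{\rm KL}(\mathbb P\|\mathbb Q)$.

For (a), let $\mathbb Q$ run the same protocol with every channel output replaced by independent $\mathcal N(0,P)$ noise. The event $\Pi=\pi$ is the intersection of one condition on each view, namely that the terminal's messages agree with $\pi$. Thus the views are independent given $\Pi$. The protocol's rules cancel in the likelihood ratio. Each output contributes at most $\gamma+(\log e)Y_k(i)^2/(2P)$ to its logarithm, and the power constraint gives (a).

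For (b), let $\mathbb Q$ first draw $\lambda$ independently from the law of $\Lambda$. It then runs the protocol with outputs

$$Y_k(i)\sim\mathcal N\big(2^{\lambda_i}h_kC_\lambda(i),\,4^{\lambda_i}\big),$$

independent across $k$. Once $(\Pi,\lambda,C_\lambda)$ is fixed, the joint density again factors into one function of each view. Indeed, the $k$th row of $C_\lambda$ constrains only $U_k$, and the output densities no longer involve the transmitters' views.

Under $\mathbb P$,

$$|Y_k(i)-2^{\Lambda_i}h_kC_\Lambda(i)|\le|Z_k(i)|+\|h_k\|_1\,2^{\Lambda_i}.$$

Each output therefore contributes at most $\mathbb E\Lambda_i+O(1)$ to the relative entropy. The independent draw of $\lambda$ contributes $H(\Lambda)$. This proves (b).

For (c), use this last $\mathbb Q$ with $\lambda=0$. Its factorization makes $U_k$ independent of all the other views given $(\Pi,\bar X_k)$. Hence $I(U_k;V_k|\Pi,\bar X_k)=O(n)$, and

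$$H(W_k|\Pi,\bar X_k)\le I(U_k;V_k|\Pi,\bar X_k)+H(W_k|\hat W_k)=O(n).\qquad∎$$

For a subspace $L$ of linear forms, fix a basis. Let $[L]$ be the array of integer parts of the basis forms evaluated at $X(1),\dots,X(n)$, with $[\mathbb R^K]=\bar X$. For a conditioning variable $\Theta$, put

$$\psi(L)=H([L]\mid\Theta).$$

This is finite by the power constraint.

If $L\subset L_1+L_2$, then $[L_1]$ and $[L_2]$ confine each entry of $[L]$ to a bounded interval. Hence $H([L]\mid[L_1],[L_2])=O(n)$. It follows that $\psi$ is monotone up to $O(n)$. Submodularity of entropy, applied after adjoining $[L_1\cap L_2]$ to both $[L_1]$ and $[L_2]$, gives

$$\psi(L_1)+\psi(L_2)\ge\psi(L_1+L_2)+\psi(L_1\cap L_2)-O(n).\tag{7}$$

The integer parts of a noisy output and of its noiseless form determine each other up to entropy $O(n)$, because their differences have bounded second moments.

Let $\mathcal P_k=\operatorname{span}(e_k,h_k)$.

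*Lemma 8:* The following holds for almost all gains and every $\Theta$. Let $\mathcal E$ be spanned by $\{h_j:j\in\mathcal T\}$ and $E'$ rows of a fixed $\mathbf B$, where $E'=0$ is allowed. Suppose that $r=K-|\mathcal T|-E'\ge2$. Then every set $\mathcal A$ of $r$ users outside $\mathcal T$ satisfies

$$\sum_{k\in\mathcal A}\psi(\mathcal P_k)\ge2\big(\psi(\mathbb R^K)-\psi(\mathcal E)\big)-O(n).\tag{8}$$

*Proof:* Partition $\mathcal A$ into $\mathcal A_1,\mathcal A_2,\mathcal A_3$ of sizes $\lfloor r/2\rfloor$, $\lfloor r/2\rfloor$ and $r-2\lfloor r/2\rfloor$. Put $L_j=\mathcal E+\sum_{k\in\mathcal A_j}\mathcal P_k$.

We claim that the annihilators $L_1^\perp,L_2^\perp,L_3^\perp$ form a direct sum. This says that the system

$$z_j\in L_j^\perp\quad(j=1,2,3),\qquad z_1+z_2+z_3=0$$

has only the zero solution. It is a full-rank condition on a matrix polynomial in the gains, so it holds almost everywhere if it holds at one point.

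List $\mathcal A$ part by part, and let $\rho$ be the cyclic shift by $\lfloor r/2\rfloor$. Since $r\ge2$, every part has size at most $\lfloor r/2\rfloor$, so $\rho(\mathcal A_j)\cap\mathcal A_j=\emptyset$. Choose $h_k=e_{\rho(k)}$ for $k\in\mathcal A$, and choose the $K-r$ generators of $\mathcal E$ to be the $e_l$ with $l\notin\mathcal A$. Then $L_j^\perp$ is the coordinate subspace on $\mathcal A\setminus(\mathcal A_j\cup\rho(\mathcal A_j))$. Each index in $\mathcal A$ belongs to exactly one of these three sets, which proves the claim.

Consequently,

$$L_1+L_2=\mathbb R^K,\qquad(L_1\cap L_2)+L_3=\mathbb R^K.$$

All three $L_j$ contain $\mathcal E$, so two applications of (7) give

$$\sum_j\psi(L_j)\ge2\psi(\mathbb R^K)+\psi(\mathcal E)-O(n).$$

Finally, $\psi(L_j)\le\psi(\mathcal E)+\sum_{k\in\mathcal A_j}\psi(\mathcal P_k)+O(n)$. ∎

Suppose now that $\Theta$ includes $\Pi$. Then $\Phi(\Theta)$ equals $\sum_kI(U_k;V_k|\Theta)$ plus the conditional total correlation of the $K$ pairs $(U_k,V_k)$. Data processing and Fano's inequality give

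$$\Phi(\Theta)\ge\sum_kH(W_k|\Theta)+\sum_k\psi(\mathcal P_k)-\psi(\mathbb R^K)-O(n).$$

Lemma 8 with $\mathcal E=0$ and $\mathcal A=\mathcal K$ now yields

$$\begin{aligned}\Phi(\Theta)&\ge H(W_{\mathcal K}|\Theta)+\tfrac12\sum_k\psi(\mathcal P_k)-O(n)\\&\ge H(W_{\mathcal K}|\Theta)+H(\bar X|\Theta)-O(n).\end{aligned}\tag{9}$$

*D. Converses with Known Gains*

Take $\Theta=\Pi$. By (2) with $\mathcal T=\emptyset$, (9), and Lemma 7(a),

$$\mathsf R+\tfrac12\sum_k\psi(\mathcal P_k)\le Kn\gamma+O(n),\tag{10}$$

$$\mathsf R+\psi(\mathbb R^K)\le Kn\gamma+O(n).\tag{11}$$

For $|\mathcal T|\le t$, secrecy and Lemma 7(c) give

$$\begin{aligned}\sum_{k\notin\mathcal T}\log M_k&\le H(\bar X\mid\Pi,V_{\mathcal T},Y_e)+O(n)\\&\le\psi(\mathbb R^K)-\psi(\mathcal E_{\mathcal T})+O(n),\end{aligned}\tag{12}$$

where $Y_e$ is omitted if there is no eavesdropper.

**Theorem 2.** With $\mathcal T=\emptyset$, (12) says $\mathsf R\le\psi(\mathbb R^K)+O(n)$. By (11), $2\mathsf R\le Kn\gamma+O(n)$.

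**Theorem 3.** Take $j\ne k$ and $\mathcal T=\mathcal K\setminus\{k\}$. Generically, $e_j$ and $\{h_l:l\ne k\}$ span $\mathbb R^K$. Also, $(\Pi,V_{\mathcal T})$ determines $\hat W_j$. The first line of (12) therefore gives

$$\log M_k\le H(\bar X_j|\Pi,V_{\mathcal T})+O(n)\le H(\bar X_j|\Pi,W_j)+O(n).$$

By the power constraint, Lemma 7(c) and (2),

$$\begin{aligned}H(\bar X_j|\Pi,W_j)&=H(\bar X_j|\Pi)+H(W_j|\Pi,\bar X_j)-H(W_j|\Pi)\\&\le n\gamma-\log M_j+O(n).\end{aligned}$$

Thus $d_j+d_k\le1$.

**Theorem 4 and Proposition 5.** Take $|\mathcal T|=t$. If $r\le0$, then $\mathcal E_{\mathcal T}=\mathbb R^K$. Every user lies outside some such $\mathcal T$, so (12) gives $D=0$.

If $r\ge2$, combine (8) and (12), and average over all $\mathcal T$ and all $r$-subsets $\mathcal A$ of its complement. A user lies outside $\mathcal T$ with probability $s/K$, and in $\mathcal A$ with probability $r/K$. Hence

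$$s\,\mathsf R\le\frac r2\sum_k\psi(\mathcal P_k)+O(n).$$

By (10), $(1+s/r)\mathsf R\le Kn\gamma+O(n)$, as required.

If $r=1$ and $k\notin\mathcal T$, each of $e_k$ and $h_k$ generically completes $\mathcal E_{\mathcal T}$ to $\mathbb R^K$. Both $\psi(\mathbb Re_k)$ and $\psi(\mathbb Rh_k)$ thus bound the right side of (12), up to $O(n)$. Averaging gives

$$\sum_k\big(\psi(\mathbb Re_k)+\psi(\mathbb Rh_k)\big)\ge2s\,\mathsf R-O(n).$$

Apply data processing to each of the $2K$ views in Lemma 7(a), keeping only its quantized signal. This yields

$$2s\,\mathsf R-\psi(\mathbb R^K)\le Kn\gamma+O(n).$$

Adding (11) gives $D\le2K/(2s+1)$, which is $4/5$ for $K=s=2$. ∎

*E. Converse for Theorem 6*

We find a resolution $\Lambda$ at which the eavesdropper essentially knows the coarse inputs $C_\Lambda$, while her remaining observation has nearly maximal entropy. Let $\bar Y_e(i)=\lfloor\mathbf B(i)\bar X(i)\rfloor$. Then

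$$H(\bar Y_e|Y_e,\mathbf B)=O(n),\qquad H(\bar Y_e|\mathbf B)\le En\gamma+O(n).\tag{13}$$

Let $\bar X'$ be a conditionally independent copy of $\bar X$ given $\Pi$, independent of $\mathbf B$. Define $C'_\lambda$ and $\bar Y'_e$ from it, using the same $\mathbf B$. Jensen's inequality over $\mathbf B$ gives

$$H(\bar Y_e|\Pi,\mathbf B)\ge-\mathbb E\log\Pr\{\bar Y'_e=\bar Y_e\mid\Pi,\bar X\}.\tag{14}$$

Given $\bar X$ and $\bar X'$, let $\lambda_i\ge0$ be the least integer with $\|\bar X'(i)-\bar X(i)\|_\infty<2^{\lambda_i}$. The bounded density and support of $\mathbf B(i)$ make the collision probability at time $i$ at most $c\,2^{-E\lambda_i}$. These collisions are independent over time, and $\|C'_\lambda-C_\lambda\|_\infty\le1$.

For each $\lambda$ and $\pi$, define a probability mass function on integer arrays $b$ by

$$p_\lambda(b|\pi)=3^{-Kn}\Pr\{\|C'_\lambda-b\|_\infty\le1\mid\Pi=\pi\}.$$

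Also let $w(\lambda)=\prod_i[(\lambda_i+1)(\lambda_i+2)]^{-1}$, which sums to one. The probability in (14) is at most

$$(3^Kc)^n\sum_\lambda p_\lambda(C_\lambda|\Pi)\,2^{-E|\lambda|}\le(3^Kc)^n\max_\lambda\frac{p_\lambda(C_\lambda|\Pi)\,2^{-E|\lambda|}}{w(\lambda)}.$$

The maximum is attained, since the ratio tends to zero as $|\lambda|\to\infty$. Let $\Lambda$ be the first maximizer in a fixed ordering. It is a function of $(\bar X,\Pi)$. Put $C=C_\Lambda$ and $\mu=\mathbb E|\Lambda|$.

For every $\lambda$ we have $E|\lambda|+\log w(\lambda)\ge|\lambda|/2-O(n)$. Thus (13) and (14) imply $\mu=O(n\log P)$. Write $\beta$ for any term that is $O(n\log\log P)$. Gibbs' and Jensen's inequalities give

$$H(\Lambda)\le-\mathbb E\log w(\Lambda)\le2n\log(2+\mu/n)=\beta,$$

and $-\mathbb E\log p_\Lambda(C|\Pi)\ge H(C|\Pi,\Lambda)$. Hence (14) becomes

$$H(\bar Y_e|\Pi,\mathbf B)\ge H(\Lambda,C|\Pi)+E\mu-\beta.\tag{15}$$

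In particular, (13) gives $\mu\le n\gamma+\beta$.

Put $\Theta=(\Pi,\Lambda,C)$. Given $(\Theta,\mathbf B)$, each entry of $\bar Y_e(i)$ takes $O(2^{\Lambda_i})$ values, so $H(\bar Y_e|\Theta,\mathbf B)\le E\mu+O(n)$. Since $\mathbf B$ is independent of $(\bar X,\Theta)$, the chain rule gives

$$H(\bar Y_e|\Pi,\mathbf B)+H(\Lambda,C|\Pi,\bar Y_e,\mathbf B)=H(\Lambda,C|\Pi)+H(\bar Y_e|\Theta,\mathbf B).$$

Comparing with (15), we obtain

$$H(\Lambda,C|\Pi,\bar Y_e,\mathbf B)\le\beta,\qquad H(\bar Y_e|\Theta,\mathbf B)\ge E\mu-\beta.\tag{16}$$

Secrecy, (13) and the first bound in (16) show that

$$H(W_{\mathcal K}|\Theta)\ge H(W_{\mathcal K}|\Theta,\bar Y_e,\mathbf B)\ge\mathsf R-\beta.$$

Lemma 7(c) and the second bound in (16) then give

$$\mathsf R\le H(\bar X|\Theta,\bar Y_e,\mathbf B)+\beta\le H(\bar X|\Theta)-E\mu+\beta.$$

Substituting these two bounds in (9) and using Lemma 7(b) yields

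$$2\mathsf R+E\mu\le\Phi(\Theta)+\beta\le K\mu+\beta.$$

Since $\mu\le n\gamma+\beta$, we conclude that $\mathsf R\le\frac{K-E}2\,n\gamma+O(n\log\log P)$. ∎
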